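# Exponentially Small Duality Gap in Optimal Power Flow on Randomly Perturbed Periodic Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The semidefinite relaxation of optimal power flow (OPF) is often exact on small test systems and often leaves a tiny gap on large ones. We prove a law of this kind for a class of arbitrarily large meshed AC networks. The network repeats one cell in two directions, with periodic boundary conditions and a half-turn symmetry. Its nominal optimum is assumed to be nondegenerate and to satisfy the zero-gap condition of Lavaei and Low, uniformly in the size. Loads, costs, limits or admittances then receive independent uniform perturbations of small amplitude $\sigma$. We show that the duality gap is zero with high probability up to $\exp(c/\sigma^2)$ buses, and that the expected gap per bus is at most $\exp(-c/\sigma^2)$ at every size. If the data can drive a net loop current in the dual problem, both statements are sharp up to the constant in the exponent. Under the same assumptions, worst-case perturbations give a critical size of order $\sigma^{-2}$ and a gap per bus of order $\sigma^2$. We verify the nominal assumptions for symmetric networks with small transfers, voltage-controlled generators and a connected resistive part.**

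*Index Terms*— **Power System, Optimal Power Flow, Semidefinite Relaxation, Duality Gap, Average-Case Analysis.**

## I. Introduction

The OPF problem is nonconvex, and even its feasibility version is strongly NP-hard [2]. Lavaei and Low [1] nevertheless solved the IEEE benchmark systems globally through a semidefinite dual. Their condition C1, which asks the optimal dual matrix to have the smallest possible null space, guarantees zero duality gap. They verified C1 in special situations, such as an optimum without losses, and argued by continuity that it should hold widely.

Later work has qualified this hope. The gap can be positive on small meshed networks [3]. The established sufficient conditions concern radial networks, resistive networks, networks with phase shifters, and certain networks with short cycles [4], [5]. On large meshed systems, computations often show a gap that is nonzero but very small [6], [7]. Two questions remain. How large can a meshed network be before C1 typically fails? Why should the gap stay small afterwards?

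We answer both questions for periodic two-dimensional networks with a half-turn symmetry and a uniformly nondegenerate nominal optimum satisfying C1. The cell may be large and nonplanar, loads are met exactly, and generator, voltage and line limits may bind. Let $n$ be the number of buses and $\sigma$ the small amplitude of the perturbations. If the data can drive a net loop current (condition N5 below), the results are as follows.

| Perturbation | Size at which the gap opens | Gap per bus as $n\to\infty$ |
|---|---|---|
| Worst case | $\Theta(\sigma^{-2})$ | $\Theta(\sigma^2)$ |
| Independent, uniform | $\exp(\Theta(\sigma^{-2}))$ | $\exp(-\Theta(\sigma^{-2}))$ in expectation |

In this model, C1 fails with probability tending to one as the network grows, however small the fixed amplitude is. Yet the expected gap per bus vanishes faster than every power of $\sigma$, uniformly in $n$.

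The closest earlier result is the local stability theorem of Cifuentes, Agarwal, Parrilo and Thomas [8], which makes the continuity argument rigorous for a problem of fixed size. It does not determine a critical size or the gap beyond that size. Exactness with high probability is known for angular synchronization on complete graphs [9], [10]. Random quadratic programs with few constraints are treated in [11], [12]. Synchronization on grids is studied in [13], where the question is statistical recovery.

Our proof isolates a circulation in the dual matrix and controls it through the mean oscillation of its stream function. The analytic input is the div–curl theorem of Coifman, Lions, Meyer and Semmes [14], whose relevance to divergence-free drifts is known from [15]. The lower bound adapts two ideas from Schrödinger operators: localization by a quadratic partition of unity, and the rare-region argument for Lifshitz tails [16].

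Section II states the results, Section III describes the dual matrix, and Section IV proves the main theorems. Sections V and VI verify the hypotheses for physical networks, and Section VII concludes. The Appendix contains the quoted inequalities and the proofs of four lemmas.

*Notations:*

- $c,C$ and the constants in $O(\cdot)$ are positive and depend only on the nominal problem and on which parameters are perturbed. They may change from line to line.
- "Near" means within a distance bounded by such a constant.
- Products, quotients and exponentials of vectors are taken entrywise.
- Sums over lines $kl$ use one fixed periodic orientation. We write $(d\theta)_{kl}=\theta_l-\theta_k$ and $D(g)=\sum_{kl}|g_k-g_l|^2$.

## II. Problem Formulation and Main Result

### A. Problem formulation

Consider a connected infinite network with buses $(x,i)$, where $x\in\mathbb Z^2$ and $1\le i\le n_0$. Each bus meets finitely many lines, and the network and its nominal parameters are invariant under translations of $x$. The buses with a given $x$ form *cell* $x$, and $x_k$ denotes the cell of bus $k$. Identifying cells modulo $L$ gives a network $\mathcal N_L$ with $n=n_0L^2$ buses. Throughout, $L$ exceeds a fixed constant.

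Select $q$ parameters per cell from the loads, cost coefficients, limits and admittances. Let $\omega_x\in\mathbb R^q$ be their deviations from the nominal values in cell $x$. Coinciding upper and lower limits are treated as one equality. A quadratic cost coefficient may be selected only if it is positive. After eliminating the generated powers as in [1], the problem is

**OPF:**
$$
p=\min_V\ \sum_xF_x(W,\omega)\quad\text{subject to}\quad h_\nu(W,\omega)\le0\ \text{ or }\ h_\nu(W,\omega)=0,\qquad W=VV^*. \tag{1}
$$

Call $W_{kk}$, and $W_{kl}$ for a line $kl$, the *network entries* of $W$. We use the following features of OPF:

- Each $F_x$ and $h_\nu$ is attached to a cell and is a polynomial in the nearby network entries and data.
- These functions are convex in $W$, and the equality constraints are affine in $W$.
- Every voltage magnitude has an upper limit.

This covers the formulation in [1], together with limits on line currents and apparent powers.

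Replacing $W=VV^*$ by $W\succeq0$ gives the semidefinite relaxation, with value $d$. For the formulation in [1], $d$ equals the Lagrangian dual value. The *duality gap* is $\Delta=p-d$.

### B. Conditions on the nominal problem

Let $V^0$ be a periodic feasible point for $\omega=0$ with no zero entry, and put $W^0=V^0V^{0*}$. The word *active* always refers to the constraints that hold with equality at this nominal point. For multipliers $\lambda$ on those constraints, define
$$
\Lambda=\sum_x\Lambda_x,\qquad \Lambda_x=F_x+\sum_{\nu\text{ active in cell }x}\lambda_\nu h_\nu .
$$
The *dual matrix* $A(W,\lambda,\omega)$ is the Hermitian gradient of $\Lambda$ in $W$, so that $\delta\Lambda=\operatorname{tr}(A\,\delta W)$.

We say that **C1 holds** if some feasible $V$ and multipliers satisfy the Karush–Kuhn–Tucker (KKT) conditions with $A\succeq0$ and $\ker A=\operatorname{span}V$. This is the complex form of the certificate in [1], where each eigenvalue appears twice. By convexity of $\Lambda$ in $W$, it implies $\Delta=0$.

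Fix periodic multipliers $\lambda^0$ and let $A^0=A(W^0,\lambda^0,0)$. In the following conditions, $\gamma>0$ is independent of $L$.

**N1:** $A^0V^0=0$, and the multipliers of active inequalities are positive. In each cell, at least one voltage magnitude constraint is active.

**N2:** Write $V=V^0e^{\rho+\mathrm i\theta}$. The Jacobian $B$ of the active constraints with respect to $(\rho,\theta)$ at the nominal point satisfies $BB^T\succeq\gamma I$.

**N3:** $(V^0g)^*A^0(V^0g)\ge\gamma D(g)$ for all $g\in\mathbb C^n$.

**N4:** The infinite network has an automorphism of the form $(x,i)\mapsto(t_i-x,\iota(i))$ that preserves the nominal parameters, $V^0$, $\lambda^0$, and the set of selected parameters.

Conditions N1 and N2 express nondegeneracy, N3 is a uniform version of C1, and N4 is the half-turn symmetry. The smallest positive eigenvalue of $A^0$ still tends to zero as $L$ grows.

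For the lower bounds we need one more notion. Define real numbers $w_{kl}=w_{lk}$ and $j_{kl}=-j_{lk}$ by
$$
A_{kl}W_{lk}=-(w_{kl}+\mathrm i\,j_{kl}). \tag{2}
$$
At a KKT point, $j$ is a *circulation*: $\sum_lj_{kl}=0$ for every $k$. We call it the *loop current*. It is a dual quantity, since $2j_{kl}$ is the marginal cost of a phase shift on line $kl$. The mean of a circulation is
$$
\langle j\rangle=L^{-2}\sum_{kl}j_{kl}(x_l-x_k)\in\mathbb R^2,
$$
where displacements are measured in the infinite network.

For $\omega_x\equiv s\xi$ with $s$ small, the nominal KKT point has a periodic continuation, locally unique up to a global phase (Lemma 1). Let $j^1$ be the derivative of its loop current at $s=0$.

**N5:** $\langle j^1\rangle\ne0$ for some $\xi\in\mathbb R^q$.

Checking N5 requires solving a linear system on one cell.

### C. Main result

*Theorem 1:* Assume N1–N4, and let the coordinates of $\omega$ be independent and uniform on $[-\sigma,\sigma]$. There are constants $c,C,\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$, OPF is always feasible and the following hold.

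1) If $n\le e^{c/\sigma^2}$, then C1 holds, and hence $\Delta=0$, with probability at least $1-e^{-c/\sigma^2}$.

2) For every $n$,
$$\mathbb E\,\Delta\le n\,e^{-c/\sigma^2}.$$

3) If N5 also holds and $n\ge e^{C/\sigma^2}$, then
$$\mathbb P\big(\Delta\ge n\,e^{-C/\sigma^2}\big)\ge1-\exp\big(-n\,e^{-C/\sigma^2}\big).$$

The exponential scales come from randomness, as the next result shows.

*Theorem 2:* Assume N1–N4 and $0<\sigma\le\sigma_0$, and consider all data with $\|\omega\|_\infty\le\sigma$.

1) We always have $\Delta\le C\sigma^2n$. If $n\le c/\sigma^2$, then C1 always holds.

2) If N5 also holds and $n\ge C/\sigma^2$, then $\Delta\ge c\sigma^2n$ for some $\omega$.

## III. Structure of the Dual Matrix

### A. Local variables

Let $z=(\rho,a)$, where $\rho$ is a real function on buses and $a$ is an antisymmetric real function on lines. Set
$$
W_{kk}=W^0_{kk}e^{2\rho_k},\qquad W_{lk}=W^0_{lk}e^{\rho_k+\rho_l+\mathrm ia_{kl}} .
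$$
For $a=d\theta$, these are the network entries of $VV^*$ with $V=V^0e^{\rho+\mathrm i\theta}$. The Lagrangian is defined for every $a$.

Put $u=(z,\lambda-\lambda^0)$ and $G(u,\omega)=\nabla_u\Lambda$. With $r_k=\operatorname{Re}\sum_lA_{kl}W_{lk}$, the components of $G$ are
$$
\partial_{\rho_k}\Lambda=2r_k,\qquad \partial_{a_{kl}}\Lambda=2j_{kl},\qquad \partial_{\lambda_\nu}\Lambda=h_\nu. \tag{3}
$$
Let $\mathcal X$ be the subspace on which $a=d\theta$ for some $\theta$, and let $\Pi$ be the orthogonal projection onto it. The KKT equations are $u\in\mathcal X$ and $\Pi G(u,\omega)=0$. In particular, $\Pi G(0,0)=0$. Write $H=\partial_uG(0,0)$.

When $W=VV^*$, expanding (2) gives
$$
(Vg)^*A(Vg)=\sum_{kl}w_{kl}|g_k-g_l|^2+\mathcal B_j(g)+\sum_kr_k|g_k|^2, \tag{4}
$$
where
$$
\mathcal B_j(g)=2\sum_{kl}j_{kl}\operatorname{Im}(\bar g_kg_l).
$$
At a KKT point, $r=0$. Small entrywise changes in $w$ cannot destroy N3. Changes in $j$ can, because their effect accumulates over long distances.

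### B. Four lemmas

The following lemmas assume N1–N3 and are proved in Appendix B.

*Lemma 1:* The operator $\Pi H:\mathcal X\to\mathcal X$ has an inverse of Euclidean norm at most $C$.

*Lemma 2 (restoring feasibility):* There is $\varepsilon_0>0$ with the following property. For each active $\nu$, let $\tilde h_\nu$ be a smooth function of the coordinates of $z$ near its cell. Suppose its gradient is within $\varepsilon_0$ of that of $h_\nu(\cdot,0)$ on $\|z\|_\infty\le1$. If $\|\tilde z\|_\infty\le\varepsilon_0$ and $\|\tilde h(\tilde z)\|_\infty\le\varepsilon_0$, then there are $\rho,\theta$ with
$$
\tilde h\big(\tilde z+(\rho,d\theta)\big)=0,\qquad \|(\rho,\theta)\|_s\le C\|\tilde h(\tilde z)\|_s\quad(s=1,\infty).
$$

Taking $\tilde z=0$ shows that OPF is feasible whenever $\|\omega\|_\infty\le\sigma_0$. Here and below, inactive constraints remain satisfied when $z$ and $\omega$ are small in the maximum norm.

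To measure a circulation $j$, fix a reference bus $o_x=(x,1)$ in each cell. For each line $kl$, choose a lattice path from $x_k$ to $x_l$, in a translation-invariant way, and send the amount $j_{kl}$ along it. The result is a circulation $J$ on the square lattice $(\mathbb Z/L\mathbb Z)^2$. It decomposes orthogonally as
$$
J=\langle j\rangle+\nabla^\perp\psi .
$$
The *stream function* $\psi$ is defined on the unit squares of the lattice and has sum zero. The circulation $\nabla^\perp\psi$ sends the amount $\psi$ counterclockwise around each unit square. Consequently,
$$
L|\langle j\rangle|+\|\nabla\psi\|_2\le C\|j\|_2. \tag{5}
$$
For a lattice square $S$ of side at most $L$, let $\operatorname{osc}_S\psi$ be the root mean square deviation of $\psi$ from its average on $S$. Put $\|\psi\|_*=\max_S\operatorname{osc}_S\psi$.

*Lemma 3 (loop currents):* For every circulation $j$ and every $g\in\mathbb C^n$,
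$$
|\mathcal B_j(g)|\le C\big(\|j\|_\infty+L|\langle j\rangle|+\|\psi\|_*\big)D(g).
$$

Finally, let $v_x(W)$ be the total violation of all constraints attached to cell $x$. Call $W\succeq0$ *admissible* if its diagonal is bounded by a fixed constant exceeding all squared voltage limits.

*Lemma 4 (exact penalty):* There is a constant $M$ such that, for $\|\omega\|_\infty\le\sigma_0$ and every admissible $W$,
$$
d\le\sum_x\Phi_x(W),\qquad \Phi_x=F_x+Mv_x .
$$

## IV. Proofs of the Main Results

### A. Proof of Theorem 1, part 1

Write $G(u,\omega)=G(0,0)+Hu+\mathcal R(u,\omega)$. Let $T$ truncate each coordinate to $[-\delta,\delta]$, and consider
$$
\Pi\big(Hu+\mathcal R(Tu,\omega)\big)=0,\qquad u\in\mathcal X. \tag{6}
$$
By locality, $\mathcal R(Tu,\omega)$ has Euclidean Lipschitz constant $C(\delta+\sigma)$ in $u$ and $C$ in $\omega$. Fix $\delta$ small. Lemma 1 and the contraction principle give a unique solution $u(\omega)$. It is $C$-Lipschitz and satisfies $u(0)=0$. By uniqueness, it commutes with translations and with the half-turn.

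Let $\tilde j$ be half the $a$-component of $Hu+\mathcal R(Tu,\omega)$. By (6), it is a circulation for every $\omega$. It is also $C$-Lipschitz in $\omega$. Let $\psi$ be its stream function.

Fix a small $\delta'\le\delta$. We apply the concentration inequality (A1) of Appendix A to three kinds of quantities.

*Coordinates of $u$.* Translation invariance gives
$$L^2\,\mathbb Eu_i^2\le\mathbb E\|u\|_2^2\le C\sigma^2L^2.$$
Hence $|\mathbb Eu_i|\le C\sigma$, and $\mathbb P(|u_i|>\delta')\le2e^{-c/\sigma^2}$.

*The mean current.* The half-turn changes the displacement of a line to its negative, plus the difference of a periodic function at the endpoints. That difference sums to zero against any circulation. Thus the half-turn reverses $\langle\tilde j\rangle$, and $\mathbb E\langle\tilde j\rangle=0$. By (5), $L\langle\tilde j\rangle$ is $C$-Lipschitz. Therefore $\mathbb P(L|\langle\tilde j\rangle|>\delta')\le4e^{-c/\sigma^2}$.

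*The oscillations.* A difference of two values of $\psi$ has mean zero, by translation invariance. By (5) and (A2), it is $C\sqrt{\log L}$-Lipschitz, so its variance is at most $C\sigma^2\log L$. It follows that
$$
\mathbb E\operatorname{osc}_S\psi\le C\sigma\sqrt{\log L}.
$$
The oscillation itself has a better Lipschitz constant. In two dimensions, the Poincaré inequality gives $\operatorname{osc}_S\psi\le C\|\nabla\psi\|_2$ at every scale. Since $\operatorname{osc}_S$ is a seminorm, $\operatorname{osc}_S\psi$ is $C$-Lipschitz in $\omega$. If $\sigma^2\log L$ is small enough, then $\mathbb P(\operatorname{osc}_S\psi>\delta')\le2e^{-c/\sigma^2}$.

There are $O(L^3)$ events in all. Hence, for some $c_1>0$ and all $L\le e^{c_1/\sigma^2}$,
$$
\max\{\|u\|_\infty,\ L|\langle\tilde j\rangle|,\ \|\psi\|_*\}\le\delta' \tag{7}
$$
with probability at least $1-e^{-c_1/\sigma^2}$.

On this event $Tu=u$, so $u$ defines a feasible KKT point $(V,\lambda)$ with positive multipliers on the active inequalities. Let $w^0,j^0$ be the nominal values of $w,j$. Then $\tilde j=j-j^0$, and
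$$\|w-w^0\|_\infty+\|\tilde j\|_\infty\le C(\delta'+\sigma).$$
Identity (4), condition N3 and Lemma 3 give
$$
(Vg)^*A(Vg)\ge\big(\gamma-C(\delta'+\sigma)\big)D(g)\ge\tfrac\gamma2D(g). \tag{8}
$$
Thus C1 holds. ■

### B. Proof of Theorem 1, part 2

We always have $\Delta\le Cn$, so part 1 settles the case $L\le e^{c_1/\sigma^2}$. Otherwise, put $R=\lfloor e^{c_1/(2\sigma^2)}\rfloor$ and choose $\lfloor L/R\rfloor^2$ disjoint blocks of $R\times R$ cells.

The data of each block define an instance on $\mathcal N_R$. Solve (6) for it, and normalize the phases by $\theta(o_0)=0$. Call the block *good* if (7) holds and $|\theta(o_x)|\le\delta'\sqrt R$ for all $x$.

The expected increment of $\theta(o_x)$ in a coordinate direction is independent of $x$ and sums to zero around the torus. Hence $\mathbb E\theta(o_x)=0$. By (A1) and (A2), the phase bound fails with probability at most $2R^2\exp(-cR/(\sigma^2\log R))$. A block is therefore good with probability at least $1-e^{-c/\sigma^2}$.

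Call a cell *exceptional* if it lies in no good block, or within $2\sqrt R$ of the boundary of its block. The number $N$ of exceptional cells satisfies
$$
\mathbb EN\le CL^2\big(R^{-1/2}+R/L+e^{-c/\sigma^2}\big)\le Cne^{-c/\sigma^2}. \tag{9}
$$
Let $p_b$ be the optimal value of the instance of a good block $b$. We compare both $p$ and $d$ with $\sum_bp_b$, where the sum runs over good blocks.

*Upper bound on $p$.* In each good block, multiply $\rho$ and $\theta$ by
$$\min\{1,\ R^{-1/2}\operatorname{dist}(x,\text{complement of the block})\}.$$
Set both to zero elsewhere. The resulting local variables on $\mathcal N_L$ are at most $C\delta'$. Outside the exceptional cells, the constraints hold and the costs agree with those of the block solutions. We may assume that $\delta'$ was chosen small enough for Lemma 2. That lemma gives a feasible point by a correction of $\ell^1$ norm at most $CN$. Thus
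$$p\le\sum_bp_b+CN.$$

*Lower bound on $d$.* Let $W$ be feasible for the relaxation on $\mathcal N_L$. Regard its principal submatrix on a good block as a matrix on $\mathcal N_R$. By convexity and (8), the block Lagrangian at this submatrix is at least $p_b$. At each nonexceptional cell, the corresponding term of that Lagrangian is at most $F_x(W)$, because $W$ is feasible. All other terms are bounded. Thus
$$d\ge\sum_bp_b-CN.$$

Hence $\Delta\le CN$. The claim follows from (9) after decreasing $c$ and $\sigma_0$. ■

### C. A pattern that forces a gap

Assume N5. Scale $\xi$ so that $\|\xi\|_\infty=1/2$, and put $J_1=\langle j^1\rangle\ne0$. For parameters $\eta\in(0,1/2)$ and $K\ge1$, choose $\kappa\in\mathbb R^2$ and define
$$
\kappa\perp J_1,\qquad|\kappa|=\eta\sigma,\qquad m_x=\sigma\sin(\kappa\cdot x),\qquad R=\lceil K/\sigma\rceil .
$$
Let $Q_r=[-r,r]^2$. A translate of $Q_{4R}$ in $\mathcal N_L$, with coordinates measured from its center, is *patterned* if
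$$\|\omega_x-m_x\xi\|_\infty\le\eta\sigma\qquad\text{for all }x\in Q_{4R}.$$

The pattern creates stripes that favor opposite phase gradients along their length. A single voltage vector cannot profit from both preferences, whereas a matrix of higher rank can.

*Lemma 5:* There are $\eta,K,c,\sigma_0>0$ such that, if $\|\omega\|_\infty\le\sigma\le\sigma_0$ and there are $N$ disjoint patterned squares, then $\Delta\ge cN$.

*Proof:* Let $V$ be a global optimizer of OPF. We modify $VV^*$ inside one patterned square so as to lower $\sum_x\Phi_x$ by a constant. Until the final choice of parameters, constants are independent of $\eta$ and $K$, and $\sigma$ is small in terms of both.

*Step 1: A reference state.* Let $(\rho^1,\theta^1,\lambda^1)$ be the periodic linear response to $\xi$. On $Q_{4R}$ put
$$
\hat V=V^0e^{m(\rho^1+\mathrm i\theta^1)},\qquad\hat\lambda=\lambda^0+m\lambda^1 .
$$
Hats denote quantities evaluated at this state and at the actual data. Near a given cell, $m$ varies by $O(\eta\sigma^2)$. Taylor expansion of (3) and the linearized KKT equations give, away from the boundary of the square,
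$$
\hat h_\nu=O(\eta\sigma)\ \ (\nu\text{ active}),\qquad \hat r=O(\eta\sigma),\qquad \hat j=j^0+mj^1+O(\eta\sigma),\qquad \hat w=w^0+O(\sigma). \tag{10}
$$

*Step 2: A localized cost estimate.* Let $f$ be a voltage vector on $Q_{4R}$, with entries $O(1)$, that satisfies all constraints attached to $Q_{3R}$. Put $g=f/\hat V$. Let $e_x(f)$ be the largest of the numbers $\big||g_k|^2-1\big|$ and $|\bar g_kg_l-1|$, over buses $k$ in cell $x$ and their neighbors $l$.

Let $\chi$ be a real function on cells, supported in $Q_{3R}$, with $|\chi|\le1$. We also regard it as a function on buses. Define
$$
\mathcal E(\chi,f)=\sum_x\chi_x^2e_x(f)^2,\qquad Z(\chi)=D(\chi)+\eta^2\sigma^2\sum_x\chi_x^2,
$$
$$
I(\chi,f)=2\sum_{kl}\chi_k^2m_k\,j^1_{kl}\operatorname{Im}(\bar g_kg_l).
$$
We claim that
$$
c\,\mathcal E-CZ\ \le\ \sum_x\chi_x^2\big(F_x(ff^*)-\hat\Lambda_x\big)-I\ \le\ C(\mathcal E+Z). \tag{11}
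$$
The upper bound is claimed only when $f$ satisfies the active constraints with equality.

Write $|\nabla\chi|_x$ for the largest increment of $\chi$ near $x$. For buses $k,l$ near $x$,
$$
|\chi_x^2-\chi_k\chi_l|\le C\big(|\chi_k|\,|\nabla\chi|_x+|\nabla\chi|_x^2\big). \tag{12}
$$
By Cauchy–Schwarz, moving such weights between nearby cells in a sum of terms of size $O(e)$ costs $O(\sqrt{\mathcal EZ}+Z)$. Terms of size $O(\eta\sigma\chi^2e)$ obey the same bound.

Let $\ell_x=-\sum_\nu\hat\lambda_\nu h_\nu(ff^*)\ge0$ be the weighted slack in cell $x$, and let $\hat A_x$ be the gradient of $\Lambda_x$ at the reference state. Then
$$
F_x(ff^*)-\hat\Lambda_x=\ell_x+\operatorname{tr}\big(\hat A_x(ff^*-\hat W)\big)+\beta_x .
$$
Convexity gives $\beta_x\ge0$, and smoothness gives $\sum\chi_x^2\beta_x\le C(\mathcal E+Z)$. By (12), the weighted sum of the trace terms is
$$
(\chi f)^*\hat A(\chi f)-(\chi\hat V)^*\hat A(\chi\hat V)+O(\sqrt{\mathcal EZ}+Z).
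$$
Apply (4) to both quadratic forms and use (10). The expression becomes
$$
(V^0\chi g)^*A^0(V^0\chi g)+O(\sigma)D(\chi g)+I+O(\sqrt{\mathcal EZ}+Z). \tag{13}
$$

By N3, the first two terms together are at least $c\sum_{kl}\chi_k^2|g_k-g_l|^2-CD(\chi)$. At the bus of cell $x$ with an active voltage constraint, (10) gives $(|g_k|^2-1)^2\le C(\ell_x+\eta^2\sigma^2)$. Following paths from that bus yields
$$
e_x^2\le C\Big(\sum_{kl\text{ near }x}|g_k-g_l|^2+\ell_x+\eta^2\sigma^2\Big). \tag{14}
$$
The lower bound in (11) follows after absorbing $\sqrt{\mathcal EZ}$.

For the upper bound, apply N3 to a vector and to its conjugate. This gives $|\mathcal B_{j^0}|\le CD$, so the first two terms of (13) are at most $CD(\chi g)$. Since $|g_k-g_l|\le Ce_{x_k}$, we have $D(\chi g)\le C(\mathcal E+Z)$. This proves (11).

*Step 3: Feasible states with a prescribed phase gradient.* Let $\tau\in\{0,\pm\eta\sigma J_1\}$. By (10), the vector $\hat Ve^{\mathrm i\tau\cdot x}$ misses the active constraints in $Q_{3R}$ by $O(\eta\sigma)$. Let $\tilde z$ be its local variables on $Q_{4R}$, extended by zero. Apply Lemma 2 with $\tilde h_\nu=h_\nu$ in $Q_{3R}$ and $\tilde h_\nu=h_\nu-h_\nu(\tilde z)$ elsewhere. We obtain
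$$
f^\tau=\hat Ve^{\mathrm i\tau\cdot x+\rho'+\mathrm i\theta'},\qquad\|(\rho',\theta')\|_\infty\le C\eta\sigma .
$$
This vector satisfies all constraints in $Q_{3R}$, the active ones with equality. Also, $\mathcal E(\chi,f^\tau)\le CZ(\chi)$.

We need an averaging identity. For a finitely supported function $b$ on cells and a real function $\varphi$ on buses,
$$
\sum_{kl}b_{x_k}j^1_{kl}(d\varphi)_{kl}=\sum_xb_x\,J_1\cdot\nabla\varphi(x)+O\Big(\sum_x|\nabla b|_x|d\varphi|_x\Big). \tag{15}
$$
Here $\nabla\varphi$ is the lattice gradient of $x\mapsto\varphi(o_x)$, and $|d\varphi|_x$ is the largest increment near $x$.

To prove (15), split $\varphi_l-\varphi_k$ into the two differences to the reference buses and the increments along the chosen lattice path. Evaluate $b$ at the location of each piece, which produces the stated error. The differences to the reference buses cancel because $j^1$ is a circulation. The remaining pieces give the main term because $j^1$ is periodic.

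Apply (15) with $b=\chi^2m$ and $\varphi=\tau\cdot x+\theta'$, and sum the term containing $\theta'$ by parts. Since $\eta\sigma\sum_x|\nabla b|_x\le CZ(\chi)$, we get
$$
I(\chi,f^\tau)=2(\tau\cdot J_1)\sum_x\chi_x^2m_x+O(Z(\chi)). \tag{16}
$$

*Step 4: Mixing.* Take two cutoffs $\chi_1,\chi_2$ and two gradients $\tau_1,\tau_2$ as above. Put $\chi=(\chi_1^2+\chi_2^2)^{1/2}$ and assume $\chi\le1/2$. Set $\chi_0=(1-\chi^2)^{1/2}$, $f_0=V$ and $f_i=f^{\tau_i}$. The matrix
$$
W'=\sum_{i=0}^2(\chi_if_i)(\chi_if_i)^*
$$
is admissible. Near cell $x$, its $kl$ entry differs from that of $\sum_i\chi_{i,x}^2f_if_i^*$ by
$$
\sum_{i=0}^2(\chi_{i,k}\chi_{i,l}-\chi_{i,x}^2)(f_if_i^*-\hat W)_{kl}-\tfrac12\hat W_{kl}\sum_{i=0}^2(\chi_{i,k}-\chi_{i,l})^2 .
$$
The coefficient for $i=0$ obeys the bound in (12) with the cutoff $\chi$. Moreover, $D(\chi_0)\le CD(\chi)$ and $D(\chi)\le D(\chi_1)+D(\chi_2)$. With $Z'=Z(\chi_1)+Z(\chi_2)$, the total size of these differences is therefore
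$$O\big(\sqrt{\mathcal E(\chi,V)Z'}+Z'\big).$$

Each $\Phi_x$ is convex and is Lipschitz on bounded sets of entries. Apply the lower bound in (11) to $V$, and apply the upper bound and (16) to $f_1,f_2$. The terms $\hat\Lambda_x$ cancel. The gain $\mathcal G=p-\sum_x\Phi_x(W')$ satisfies
$$
\mathcal G\ge c\,\mathcal E(\chi,V)+I(\chi,V)-2\sum_{i=1}^2(\tau_i\cdot J_1)\sum_x\chi_{i,x}^2m_x-CZ'. \tag{17}
$$

*Step 5: Choice of cutoffs.* Fix a small constant $\delta_0$, depending only on the network.

*Case (a): $e_{x_0}(V)\ge\delta_0$ for some $x_0\in Q_{2R}$.* Take $\tau_1=\tau_2=0$, $\chi_2=0$, and
$$
\chi_{1,x}=\frac12\Big(1-\frac{\log(1+|x-x_0|)}{\log\sigma^{-1/2}}\Big)_+ .
$$
Then $\mathcal E\ge\delta_0^2/4$, $D(\chi)\le C/\log(1/\sigma)$ and $\sum\chi^2\le C/\sigma$. Cauchy–Schwarz gives $|I|\le C\sqrt{\sigma\mathcal E}$. By (17), $\mathcal G\ge c\delta_0^2$ for small $\sigma$.

*Case (b): $e_x(V)<\delta_0$ throughout $Q_{2R}$.* Let $g=V/\hat V$. The principal arguments of $\bar g_kg_l$ are $O(\delta_0)$. Their sum around a closed walk of bounded length is a small multiple of $2\pi$, and hence is zero. Their sums along fixed paths between adjacent reference buses thus form a lattice gradient. Extending its potential to the other buses gives a real $\varphi$ on a neighborhood of $Q_R$ with
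$$
d\varphi=O(e),\qquad\operatorname{Im}(\bar g_kg_l)=(d\varphi)_{kl}+O(e^2).
$$

Choose $0\le\chi\le1/2$ supported in $Q_R$, equal to $1/2$ on $Q_{R/2}$, with $|\nabla\chi|\le C/R$. Then $D(\chi)\le C$. By (15),
$$
I(\chi,V)=2\sum_x\chi_x^2m_xJ_1\cdot\nabla\varphi+O(\sigma\mathcal E+\sqrt{\mathcal EZ}+Z).
$$
Because $\kappa\perp J_1$, one of the functions $\Psi=\pm\eta^{-1}|J_1|\cos(\kappa\cdot x)$ satisfies $\nabla^\perp\Psi=mJ_1+O(\eta\sigma^2)$. Hence
$$
\chi^2mJ_1=\nabla^\perp(\chi^2\Psi)+O\big(\eta^{-1}|\nabla(\chi^2)|+\eta\sigma^2\chi^2\big).
$$
The first term is a circulation and is orthogonal to $\nabla\varphi$. By Cauchy–Schwarz, the first two terms in (17) therefore add up to at least $-C\eta^{-2}-CZ(\chi)$.

Now take
$$
\chi_1=\chi\cos\Big(\frac{\kappa\cdot x}2-\frac\pi4\Big),\qquad\chi_2=\chi\sin\Big(\frac{\kappa\cdot x}2-\frac\pi4\Big),\qquad\tau_2=-\tau_1=\eta\sigma J_1 .
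$$
Then $\chi_1^2-\chi_2^2=\chi^2\sin(\kappa\cdot x)$ and $Z'\le C(1+\eta^2K^2)$. If $\eta K$ is large, the third term in (17) is
$$
2\eta\sigma^2|J_1|^2\sum_x\chi_x^2\sin^2(\kappa\cdot x)\ge c\eta K^2 .
$$
Consequently,
$$
\mathcal G\ge(c\eta-C\eta^2)K^2-C\eta^{-2}.
$$
Choose $\eta$ small, then $K$ large, and finally $\sigma_0$ small. This gives $\mathcal G\ge1$.

In both cases, only network entries near $Q_{3R}$ change. We can make the modifications in all $N$ squares at once, using one common cutoff $\chi_0$ for $V$. The resulting matrix is admissible and the gains add. Lemma 4 gives $d\le p-cN$. ■

### D. Proofs of Theorem 1, part 3, and Theorem 2

If $n\ge C/\sigma^2$, then $\mathcal N_L$ contains at least $c\sigma^2n$ disjoint translates of $Q_{4R}$. Making all of them patterned proves part 2 of Theorem 2.

For random data, these squares are patterned independently, each with probability
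$$\eta^{q(8R+1)^2}\ge e^{-C/\sigma^2}.$$
A binomial variable with mean $\mu$ is at least $\mu/2$ with probability at least $1-e^{-\mu/8}$. Lemma 5 now gives part 3 of Theorem 1, after increasing $C$.

It remains to prove part 1 of Theorem 2. For every $\omega$ we have $\|u\|_2+\|\tilde j\|_2\le C\sigma L$. By (5) and the Poincaré inequality, (7) holds whenever $\sigma L$ is small enough. This gives C1 for $n\le c/\sigma^2$.

For general $n$, let $\Lambda^\circ=\Lambda(W^0,\lambda^0,\omega)$. Lemma 2 gives a feasible point with $\|z\|_\infty\le C\sigma$ and with equality in all active constraints. Since $\Pi G(0,0)=0$, Taylor expansion gives $p\le\Lambda^\circ+C\sigma^2n$.

Conversely, let $W$ be feasible for the relaxation, and let $\ell\ge0$ be its total slack weighted by $\lambda^0$. Write $W_{kl}/W^0_{kl}$ as the Gram matrix of vectors $g_k$. Condition N3 and the argument for (14) apply to vector-valued $g$. With norms taken over network entries, they give
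$$
\operatorname{tr}(A^0W)+\ell\ge c\|W-W^0\|_2^2-C\sigma^2n .
$$
By convexity, the cost of $W$ is at least
$$
\Lambda^\circ+\operatorname{tr}(A^0W)+\ell-C\sigma\|W-W^0\|_1\ge\Lambda^\circ-C\sigma^2n .
$$
Hence $\Delta\le C\sigma^2n$. ■

## V. Discussion: The Nominal Conditions

The starting point of the continuity argument in [1] is an optimum without losses. With fixed generator voltages, that situation satisfies our hypotheses.

*Theorem 3:* Consider a periodic network whose nominal parameters and selection of parameters have a half-turn symmetry. Assume the following.

- There are no shunts, and all line conductances are nonnegative. The lines with positive conductance connect the infinite network.
- Each cell contains a generator, and all generator voltage magnitudes are fixed at 1.
- Nominal loads occur only at generator buses. When each generator supplies its own load at $V=\mathbf 1$, the marginal costs are equal and positive, and all generator, line and remaining voltage limits hold strictly.

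Then N1–N4 hold. Moreover, whenever N1–N4 hold, they persist under all sufficiently small periodic and symmetric changes of the nominal parameters, with a bound independent of $L$. If N5 holds, it persists as well.

*Proof:* Normalize the marginal cost to 1. Take $V^0=\mathbf 1$, multiplier 1 on each active-power balance at a load bus, and all other multipliers zero. Then $A^0=\operatorname{Re}Y$, where $Y$ is the admittance matrix. Conditions N1 and N4 are immediate. The endpoints of every line are joined by a resistive path of bounded length, which gives N3.

The linearized active constraints prescribe $\rho$ at generator buses and $Y(\rho+\mathrm i\theta)$ at load buses. Set $\theta=0$ at the generators. Every load bus is joined to a generator by a resistive path of bounded length. Hence the load-bus submatrix of $Y$ has Hermitian part at least $cI$, and its inverse is bounded. Thus $B$ has a uniformly bounded right inverse, which is N2.

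For a small periodic and symmetric change of the parameters, the solution of (6) is periodic, symmetric and independent of $L$. It is therefore small in the maximum norm. Periodicity gives $\psi=0$, and symmetry gives $\langle\tilde j\rangle=0$. Inequality (8) is then N3 for the new point. The other conditions persist by symmetry and continuity. ■

The second assertion allows small nominal loads at all buses, small shunts, and slightly unequal costs. Lossless transformers are allowed as long as the resistive part is connected.

## VI. Power System Example

Place a generator at each point of $\mathbb Z^2$, with unit voltage magnitude, cost equal to its active output, a local load, and limits that are not binding. Join vertical neighbors by identical lossy lines. Join horizontal neighbors by two corridors, each consisting of two lossy segments with a load bus between them. From left to right, the admittances are $y_1,y_2$ in one corridor and $y_2,y_1$ in the other. The random parameters are the active loads at the intermediate buses.

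With zero nominal load at those buses, Theorem 3 gives N1–N4. To check N5, put a load $s$ on the first corridor of every cell. By periodicity, all generators have the same phase at the continued KKT point.

Now impose a phase difference $\vartheta$ between horizontal neighbors while keeping the loads satisfied. By (3), the derivative of the cost per cell at $\vartheta=0$ is twice the horizontal component of $\langle j\rangle$. To second order in $(s,\vartheta)$, the loss in the loaded corridor is
$$
\frac{\operatorname{Re}(y_1)\,|s-\mathrm i\vartheta y_2|^2+\operatorname{Re}(y_2)\,|s+\mathrm i\vartheta y_1|^2}{|y_1+y_2|^2}.
$$
No other term of the cost contains $s\vartheta$. Therefore the horizontal component of $\langle j^1\rangle$ is
$$
\frac{\operatorname{Im}(\bar y_1y_2)}{|y_1+y_2|^2}.
$$
It is nonzero exactly when the two segments have different ratios of reactance to resistance. In that case all parts of Theorems 1 and 2 apply. By Theorem 3, they still apply with small positive nominal loads at the intermediate buses.

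Thus loss minimization with positive resistances, reactances and loads, and with no line limits at all, can have a positive duality gap with probability tending to one as the network grows.

## VII. Conclusions

For periodic two-dimensional networks satisfying N1–N5, we have determined how widely the condition of Lavaei and Low holds under small independent uniform perturbations. It typically survives up to $\exp(\Theta(\sigma^{-2}))$ buses and fails beyond that scale. The expected gap per bus in the large-network limit is $\exp(-\Theta(\sigma^{-2}))$.

The constants depend on the cell, and we have not matched them in the upper and lower bounds. The theorems give no numerical prediction for a particular benchmark. They do not cover a nominal optimum that already violates C1, as can happen under congestion. Extending the law to nonperiodic nominal networks remains open.

## Appendix

### A. Quoted inequalities

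**(A1) Concentration** [17]. Let $\omega$ have independent coordinates uniform on $[-\sigma,\sigma]$, and let $F$ be $K$-Lipschitz in the Euclidean norm. Then $\operatorname{Var}F\le K^2\sigma^2$ and
$$\mathbb P(|F-\mathbb EF|\ge s)\le2e^{-s^2/(2K^2\sigma^2)}.$$
These follow from the Gaussian inequalities, since each coordinate is a $\sigma$-Lipschitz function of a standard Gaussian variable.

**(A2) Lattice inequalities.** On a lattice square $S$ of side $r$, a function with average $\varphi_S$ satisfies the Poincaré inequality
$$\sum_S|\varphi-\varphi_S|^2\le Cr^2\sum_S|\nabla\varphi|^2.$$
On $(\mathbb Z/L\mathbb Z)^2$, the logarithmic bound on effective resistance [18] gives
$$|\varphi(x)-\varphi(x')|^2\le C\log L\,\|\nabla\varphi\|_2^2.$$

**(A3) Div–curl inequality** [14]. For a compactly supported $g\in H^1(\mathbb R^2;\mathbb R^2)$ and a bounded function $\psi$,
$$\Big|\int\psi\det\nabla g\Big|\le C\|\psi\|_{\mathrm{BMO}}\int|\nabla g|^2 .$$
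Here $\|\psi\|_{\mathrm{BMO}}$ is the supremum, over all squares, of the mean absolute deviation of $\psi$ from its average. The same inequality holds over one period for periodic $\psi$ and periodic Lipschitz $g$. To see this, apply it to $\zeta(x/N)g(x)$ for a smooth cutoff $\zeta$, divide by $N^2$, and let $N\to\infty$.

### B. Proofs

*Proof of Lemma 1:* Let $V(s)=V^0e^{s(\rho+\mathrm i\theta)}$. Convexity, N1 and N3 give
$$
\Lambda(V(s)V(s)^*,\lambda^0,0)\ge\Lambda(W^0,\lambda^0,0)+\gamma D(e^{s(\rho+\mathrm i\theta)}).
$$
The Hessian in the direction $z=(\rho,d\theta)$ is thus at least $2\gamma(D(\rho)+D(\theta))$.

On the kernel of the linearized constraints, $\rho$ vanishes at one bus of each cell. Hence $\|\rho\|_2^2\le CD(\rho)$, and the Hessian is at least $c\|z\|_2^2$ on that kernel. By N2 and $\|d\theta\|_2\le C\|\theta\|_2$, the linearized constraints have a bounded right inverse.

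To solve the linearized KKT system, first satisfy its constraints using this right inverse. Then solve the stationarity equation on the kernel by coercivity, and recover the multipliers using the transpose of the right inverse. Each step is bounded independently of $L$. ■

*Proof of Lemma 2:* We use the standard decay of inverses of banded matrices [19]. For a fixed $C_0\ge\|BB^T\|$,
$$(BB^T)^{-1}=C_0^{-1}\sum_{i\ge0}(I-BB^T/C_0)^i .$$
The $i$th power has norm at most $(1-\gamma/C_0)^i$ and links only cells at distance $O(i)$. The entries of $B^\dagger=B^T(BB^T)^{-1}$ therefore decay exponentially, so $B^\dagger$ is bounded on $\ell^1$ and $\ell^\infty$.

Put $(\rho,\theta)=B^\dagger b$ and consider the map
$$b\mapsto b-\tilde h\big(\tilde z+(\rho,d\theta)\big).$$
On $\|b\|_\infty\le2\varepsilon_0$, its derivative has norm at most $C\varepsilon_0\le1/2$ in both norms. It maps this ball into itself. Its fixed point satisfies $\|b\|_s\le2\|\tilde h(\tilde z)\|_s$ for $s=1,\infty$. ■

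*Proof of Lemma 3:* The sum of $\operatorname{Im}(\bar g_kg_l)$ around a closed walk is unchanged when a constant is added to $g$. For a walk with boundedly many steps among nearby buses, it is therefore bounded by $C$ times the nearby part of $D(g)$.

For each line $kl$, take the walk that goes from $k$ to $l$, then to $o_{x_l}$, back along the chosen lattice path to $o_{x_k}$, and finally to $k$. Multiply by $j_{kl}$ and sum. The steps between a bus and its reference bus cancel because $j$ is a circulation. Hence
$$|\mathcal B_j(g)-\mathcal B_J(g)|\le C\|j\|_\infty D(g),$$
where $\mathcal B_J$ is evaluated on the lattice function $x\mapsto g(o_x)$. The lattice Dirichlet sum of this function is at most $CD(g)$.

For the constant part of $J$, subtract the average of $g$ and apply the Poincaré inequality. This gives the bound $CL|\langle j\rangle|D(g)$.

For the remaining part, extend $g$ bilinearly over each unit square and extend $\psi$ as a piecewise constant function. Green's formula gives
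$$\mathcal B_{\nabla^\perp\psi}(g)=4\int\psi\det\nabla g .$$
The periodic extension of $\psi$ has BMO seminorm at most $C\|\psi\|_*$. Indeed, a square of side less than 1 lies in a $2\times2$ lattice square. A larger square lies in a lattice square of comparable size and side at most $L$, or in a comparable union of full periods. Inequality (A3) completes the proof. ■

*Proof of Lemma 4:* Assume that $W$ is infeasible, since otherwise there is nothing to prove. For a small constant $\varepsilon$, define
$$
s_x=\varepsilon^{-1}\sum_{x'}v_{x'}(W)e^{-\varepsilon\operatorname{dist}(x,x')},\qquad t_x=\frac{s_x}{1+s_x}.
$$
Then $v_x/s_x\le\varepsilon$ and $\sum t_x\le C\varepsilon^{-3}\sum v_x$. Since $\log s$ is $\varepsilon$-Lipschitz, for $x'$ near $x$ we have
$$t_{x'}=t_x(1+O(\varepsilon)),\qquad 1-t_{x'}=(1-t_x)(1+O(\varepsilon t_x)).$$

For $f=V^0e^{\rho+\mathrm i\theta}$, define the positive semidefinite matrix
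$$
W'_{kl}=\sqrt{(1-t_k)(1-t_l)}\,W_{kl}+\sqrt{t_kt_l}\,f_k\bar f_l .
$$
Near cell $x$, it has the form $(1-t_x)W+t_x(ff^*+E_x)$. The entries of $E_x$ are affine functions of the entries of $ff^*$, with coefficients $O(\varepsilon)$.

By Lemma 2, we can choose $(\rho,\theta)=O(\varepsilon+\sigma)$ so that, for the active constraints attached to each cell $x$,
$$
h_\nu(ff^*+E_x)=\begin{cases}-h_\nu(W)/s_x&\text{for equalities},\\ -\varepsilon&\text{for inequalities}.\end{cases}
$$
For small $\varepsilon$ and $\sigma_0$, the inactive constraints also have value at most $-\varepsilon$ at $ff^*+E_x$. Convexity gives
$$
h_\nu(W')\le t_x\big(h_\nu(W)/s_x+h_\nu(ff^*+E_x)\big)\le0,
$$
with equality throughout for the equality constraints. Hence $W'$ is feasible. Convexity also gives $F_x(W')\le F_x(W)+Ct_x$. Summing over $x$ proves the lemma with $M=C\varepsilon^{-3}$. ■
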